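\documentclass[11pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\def\E{{\textsf E}}
\def\var{\mbox{\sc var}}
\def\Inf{\mathrm{Inf}}
\def\depth{\mathrm{depth}}
\def\vecv{\boldsymbol{v}}
\def\vecz{\boldsymbol{z}}
\def\V{{\bf V}}
\def\R{{\cal R}}
\newcommand{\head}[1]{\smallskip\noindent{\bf #1}}

\begin{document}

\title{What Any Summary Can Do, Coordinated Samples Can Do}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
{\small
Coordinated samples summarize several data sets separately, so that queries about a subpopulation can be answered after the fact. Cohen and Kaplan determined which item functions can be estimated from such samples, and gave an estimator that is competitive with all other unbiased nonnegative estimators {\em on the same sample}. We ask whether the sample itself is competitive with all other ways of summarizing the data.

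We show that it is. Fix a finite domain of values and an arbitrary scheme that stores $b$ bits per instance. Consider any query, linear or not, about a subpopulation of up to a constant fraction of the data, and any estimator for it. Then coordinated samples with $O(b)$ entries in expectation admit an estimator that meets the same bound on the mean squared error, for every value of the selected data, and that is unbiased if the original one is. A single sample of fixed size $O(b)$ matches all schemes on all such queries within a factor of two in mean squared error. The constants are polynomial in the size of the domain, and a polynomial dependence is necessary.

As a special case we determine, up to a constant factor and for every partial Boolean function, the one-way communication needed to evaluate it on coordinates chosen by the receiver.
}
\end{abstract}

\section{Introduction}

A data set often consists of several {\em instances}, such as logs from different sites or days, that assign values to the same items. Each instance is reduced to a small summary where it is collected, and queries that involve several instances are later answered from the summaries alone. In {\em coordinated sampling}~\cite{BEJ}, every item has a random seed that is shared by all instances, and an entry is retained when its weight is large compared with the seed. Min-wise hashing and many synopses for distinct counts and similarity are of this kind~\cite{Broder,Cohen97,GT}.

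Cohen and Kaplan~\cite{CK} developed the estimation theory of these samples. They characterized the functions of a single item that have unbiased nonnegative estimators. They also showed that one estimator, the J estimator, is {\em variance competitive}: on every data vector its second moment is at most $84$ times that of any other such estimator. Cohen~\cite{Cohen14a,Cohen14b} subsequently found estimators with much smaller ratios. In all of these results the competitor is handed the same sample.

\head{Why compare with arbitrary summaries?}
Someone who has $b$ bits to spend on an instance need not sample. The bits can hold random projections, a Bloom filter, parity checks, or the nearest word of a code, and they can be tuned to one query. Such summaries depend on all the entries at once, and there is no evident way to emulate them from a few. To know what is lost by choosing coordinated samples, we have to compare against all of them.

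\head{Subpopulation queries:}
A main use of samples is to answer queries about items that are selected after the summaries have been computed, such as the users in one region. The query may be a sum aggregate like the size of a union or an $L_p^p$ difference. It may also be a Jaccard similarity, a quantile, or a test of a pattern in a list of items. The accuracy of a sample depends on the selected data, and on the remaining data only through its total weight. We hold the competing summary to a guarantee of the same form.

\head{Earlier work:}
Sampling is known to be optimal, or nearly so, for a number of particular queries. Pagh, St\"ockel, and Woodruff~\cite{PSW} proved that a form of min-wise hashing is space optimal for the intersection of two sets. Similar conclusions hold for itemset frequencies~\cite{LMTU} and for sketching subgraph counts in bounded-degree graphs~\cite{KKP}. The lower bounds for Boolean Hidden Matching~\cite{GKKRW} and Hypermatching~\cite{VY} can be read in the same way. Doriguello and Montanaro~\cite{DM20} conjectured an extension from parities to arbitrary predicates on a constant number of bits, which Bun, Doriguello, Kallaugher, and Voronova~\cite{BDKV} recently proved. For a general function of selected bits there are bounds in terms of its Fourier coefficients~\cite{BRW,DM21}, which are tight in special cases.

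Results for {\em all} functions are known in neighboring models. Lifting theorems relate interactive protocols to adaptive decision trees when each relevant bit is hidden among polynomially many others~\cite{GPW}. One-way lifting with a constant-size gadget is known for total functions and for deterministic protocols~\cite{MSS}. Closest to our technique is an inequality of Samorodnitsky~\cite{Sam}, in the form given by Polyanskiy and Wu~\cite{PW}: independent noisy observations of all coordinates are no more informative than exact observations of a random few. Ben-David and Blais~\cite{BB} used it to compare noisy and exact non-adaptive queries. It applies to summaries that treat each coordinate independently.

\head{The difficulty:}
Given a general summary, the entries of the data are dependent. If we try to replace them by sampled entries one at a time, as in~\cite{PW}, each replacement discloses information about the entries that remain, and this information must itself be paid for with further samples. We measure it by the Hellinger influence of each remaining entry. A replacement can increase these influences, but only by a bounded multiple of the decrease we would get by discarding the entry. So if we replace a small random fraction of the entries and discard the others, no influence grows in expectation.

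\subsection*{Highlights of the contributions}

\head{Universality:}
Let the vector of values of an item range over a domain of size $D$. We show that every estimator on summaries of $b$ bits per instance is matched by an estimator on coordinated samples of expected size $\mathrm{poly}(D)\cdot b$ (Theorem~\ref{main}). The new estimator meets the same error bound on every value of the selected data, and unbiasedness is preserved. The selection may hold a $1/\mathrm{poly}(D)$ fraction of the data. The overhead does not depend on the number of items, on the weights, on the query, or on the accuracy.

\head{Competitiveness of the sample:}
One coordinated sample of fixed size is $2$-competitive in mean squared error against all summaries and all these queries at once (Corollary~\ref{fixed}). For single items, the J estimator turns out to be competitive against unbiased nonnegative estimators on {\em any} summary (Corollary~\ref{Jcor}).

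\head{Lower bounds for summaries:}
A lower bound for sampling now implies one for all summaries. For one binary instance this characterizes the one-way communication complexity of every partial function of selected coordinates (Corollary~\ref{oneway}). When the selected fraction is a small constant, the classical lower bounds of~\cite{GKKRW,VY,BDKV} follow in a few lines.

\head{Scope:}
Summaries are measured in bits and samples in entries. Seeds are fully independent, and we do not bound the time needed to compute the estimates. Appendix~\ref{limits} shows that a restriction on the selection and a polynomial dependence on $D$ are both necessary.

\section{Coordinated Samples and Summaries}\label{model}

There are $r$ instances and a finite set $H$ of items. A {\em data set} assigns to each item $h$ a vector $\vecv(h)$ from a finite domain $\V\subset\mathbb{R}_{\ge0}^r$, and instance $i$ is the map $h\mapsto v_i(h)$. We assume that $\V$ is closed under replacing entries by $0$, and put $D=|\V|\ge2$.

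A value $s>0$ in instance $i$ has a {\em weight} $\omega_i(s)>0$, and $\omega_i(0)=0$. A data set is {\em admissible} if $\sum_h\omega_i(v_i(h))\le1$ for every $i$. Let the seeds $u(h)$ be independent and uniform in $(0,1]$. The {\em coordinated sample of size $k$} includes entry $i$ of item $h$ if and only if
$$u(h)\le k\,\omega_i(v_i(h))\ .$$
On admissible data it has at most $k$ entries per instance in expectation. As in~\cite{CK}, estimators have access to the seeds.

For example, sets of sizes at most $n_1,\dots,n_r$ correspond to $\V=\{0,1\}^r$ and $\omega_i(1)=1/n_i$. Weights proportional to the values give PPS sampling. If values in $\{0\}\cup[1,U]$ are rounded to powers of $1+\epsilon$, then for fixed $r$ the domain has size polynomial in $\epsilon^{-1}\log U$.

\head{Structure of the outcomes.}
A {\em class} is a pair $(i,s)$ such that $s>0$ occurs as entry $i$ of a vector in $\V$. There are $d\le D-1$ classes. We number them so that their weights satisfy $w_1\ge\dots\ge w_d$. We assume that $|H|\ge1/w_d$, so that there are enough items to use up the allowed weight.

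Let $\vecv^{\le t}$ be $\vecv$ with all entries of classes greater than $t$ replaced by $0$. In particular $\vecv^{\le0}=0$ and $\vecv^{\le d}=\vecv$. The basic property of the sample is
\begin{equation}\label{reveal}
u(h)\le kw_t\quad\Longrightarrow\quad\text{the sample determines }\vecv(h)^{\le t}\ .
\end{equation}
For $\vecv\ne0$, let $\ell(\vecv)$ be the largest class present in $\vecv$, and let $\vecv^-$ be $\vecv$ with that entry replaced by $0$. The edges $\{\vecv,\vecv^-\}$ form a tree on $\V$, and we call $\ell(\vecv)$ the {\em level} of the edge. If $\vecv^{\le t-1}=\vecz^{\le t-1}$, the tree path from $\vecv$ to $\vecz$ has fewer than $D$ edges, all of level at least $t$. We write $\V_c=\{\vecv\in\V:\vecv^{\le c-1}=0\}$. This set also is closed under replacing entries by $0$.

\head{Summaries.}
A {\em $b$-bit scheme}, for $b\ge1$, is a random tuple of $r$ encoders, drawn independently of the data. The $i$th encoder maps instance $i$ to a summary $M_i\in\{0,1\}^b$. The encoders can be arbitrary functions with an arbitrary joint distribution. Summaries that see several instances together are covered by treating those instances as one, with a larger set of values.

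\section{Estimators and properties}

Queries and estimates take values in a real Hilbert space. We consider two kinds of queries, and a parameter $\gamma>0$ that limits the selection.

\head{List queries.}
The selection is a list of $m$ distinct items, and its {\em data} $x\in\V^m$ is the list of their vectors. The query is any function $F(x)$. The selection is {\em small} if $mw_1\le\gamma$.

\head{Set queries.}
The selection is a set of any number of items, and its {\em data} $x$ is the multiset of their nonzero vectors. The query is any function $F(x)$. The selection is {\em small} if its entries weigh at most $\gamma$ in each instance. Sum aggregates of item functions with $f(0)=0$ are set queries, and so are all functions of several such aggregates.

\head{Error profiles.}
An estimator $g$ on a scheme is a function of the encoders, the summaries, and the selection. An estimator on a sample is a function of $k$, the seeds, the sampled entries, and the selection. Additional randomness can always be averaged out, which preserves the expectation and does not increase the second moment.

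An estimator $g$ has {\em profile} $\psi$ if
$$\E\|g-F(x)\|^2\le\psi(x)$$
for every admissible data set and every small selection, where $x$ is the selected data. It is {\em unbiased} if $\E g=F(x)$ in all these cases, and then $\psi$ bounds its variance. The function $\psi$ is arbitrary. It can express additive error, relative error, or a guarantee tailored to a single $x$. The value $\psi(x)=\infty$ expresses a promise that $x$ does not occur.

For random variables $G$ and $G'$ we write $G'\preceq G$ if $\E G'=\E G$ and $\E\|G'\|^2\le\E\|G\|^2$. This implies $\E\|G'-a\|^2\le\E\|G-a\|^2$ for every fixed $a$. The relation is transitive, and it holds whenever it holds conditionally on some random variable.

\section{Signed substitutes for a distribution}\label{subs}

We work with the squared Hellinger distance $\Delta(P,P')=\sum_z(\sqrt{P(z)}-\sqrt{P'(z)})^2$ between discrete distributions. It is at most $2$, its square root is a metric, and it does not increase when the same map is applied to both distributions. Let $P\theta$ denote the joint law with marginal $P$ and conditional laws $\theta_z$. Expanding the squares gives
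\begin{equation}\label{chain}
\Delta(P\theta,P'\theta')=\Delta(P,P')+\sum_z\sqrt{P(z)P'(z)}\;\Delta(\theta_z,\theta'_z)\ .
\end{equation}
In particular, $\Delta$ is subadditive on product distributions.

The idea of this section can be seen on a random sign with small mean $\beta$. A variable that equals $1/\beta$ with probability $\beta^2$, and $0$ otherwise, has the same first two moments and is rarely nonzero. We need substitutes of this kind whose laws vary smoothly in Hellinger distance. The proof of the scalar version is postponed to Appendix~\ref{roundproof}.

\begin{lemma}\label{round}
There are an absolute constant $c_0$ and finitely supported distributions $W(\alpha,\beta)$ on $[0,\infty)$, for $0\le\beta\le\alpha\le1$, such that $X\sim W(\alpha,\beta)$ satisfies
$$\E X=\alpha^2-\beta^2,\qquad \E X^2\le32\alpha^2,\qquad \Pr[X\ne0]\le(\alpha-\beta)^2/2\ ,$$
and $\Delta(W(\alpha,\beta),W(\alpha',\beta'))\le c_0\big((\alpha-\alpha')^2+(\beta-\beta')^2\big)$.
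\end{lemma}

\head{Arrangements.}
Fix a class $c$ and a set $\Lambda$ of $|\V_c|$ {\em cells}. An {\em arrangement} is a bijection $y:\V_c\to\Lambda$. For $\vecv\ne0$, let $y^{\vecv}$ be $y$ with the cells of $\vecv$ and $\vecv^-$ exchanged. For a distribution $\theta$ on arrangements, $\theta_{\vecv}$ is the law of the cell $y(\vecv)$, and $\theta^{\vecv}$ is the law of $y^{\vecv}$. For a signed measure $\nu$ and a function $\phi$ on $\Lambda$ we write $\nu(\phi)=\sum_q\nu(q)\phi(q)$.

\begin{lemma}\label{block}
There is a number $K=O(D^5)$, $K\ge1$, and a countable set of {\em records} with the following properties. Each record $\xi$ specifies a number $\depth(\xi)\in\{0\}\cup\{c,\dots,d\}$ and signed measures $\nu^\xi_{\vecv}$ on $\Lambda$, for $\vecv\in\V_c$. Each distribution $\theta$ on arrangements specifies a finitely supported distribution $T(\theta)$ on records. They satisfy:
\begin{enumerate}
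\item[(a)] $\nu^\xi_{\vecv}$ depends on $\vecv$ only through $\vecv^{\le\depth(\xi)}$.
\item[(b)] If $\xi\sim T(\theta)$ and $q\sim\theta_{\vecv}$, then $\nu^\xi_{\vecv}(\phi)\preceq\phi(q)$ for every function $\phi$ on $\Lambda$.
\item[(c)] For $t\ge1$, $\ \Pr_{\xi\sim T(\theta)}[\depth(\xi)\ge t]\le K\sum_{\vecv:\,\ell(\vecv)\ge t}\Delta(\theta,\theta^{\vecv})$.
\item[(d)] $\Delta(T(\theta),T(\theta'))\le K\Delta(\theta,\theta')$ for all $\theta,\theta'$.
\end{enumerate}
\end{lemma}

\begin{proof}
We apply the lower bound function of~\cite{CK} to the probabilities $\theta_{\vecv}(q)$. For $0\le t\le d$, let
$$a_{t,\vecv}(q)=\min\big\{\sqrt{\theta_{\vecz}(q)}:\ \vecz\in\V_c,\ \vecz^{\le t}=\vecv^{\le t}\big\},\qquad a_{-1,\vecv}(q)=0\ .$$
These numbers are non-decreasing in $t$, and $a_{d,\vecv}(q)^2=\theta_{\vecv}(q)$.

Let $L=256D^2$. A {\em table} contains, for each level $0\le t\le d$, each distinct truncation $\vecv^{\le t}$, and each cell $q$, a list of $L$ draws from $W(a_{t,\vecv}(q),a_{t-1,\vecv}(q))$. All draws are independent. Let $\mu_{\vecv}(q)$ be the sum over $t$ of the averages of the lists indexed by $(t,\vecv^{\le t},q)$. For fixed $\vecv$, the variables $\mu_{\vecv}(q)$ are nonnegative and independent, with
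\begin{equation}\label{mu}
\E\mu_{\vecv}(q)=\theta_{\vecv}(q),\qquad \var[\mu_{\vecv}(q)]\le\frac{32(d+1)\theta_{\vecv}(q)}{L}\le\frac{\theta_{\vecv}(q)}{8D}\ .
\end{equation}
By Chebyshev's inequality, the total mass $|\mu_{\vecv}|$ is below $1/2$ with probability at most $1/(2D)$. So the event ${\cal A}$, that $|\mu_{\vecv}|\ge1/2$ for all $\vecv$, has probability at least $1/2$.

A record is a pair of tables of which the second is in ${\cal A}$. Under $T(\theta)$ the two are independent, the first drawn as above and the second conditioned on ${\cal A}$. Let $\mu_{\vecv}$ and $\mu'_{\vecv}$ be their measures, and set
$$\rho_{\vecv}=\mu'_{\vecv}/|\mu'_{\vecv}|,\qquad \nu^\xi_{\vecv}=\mu_{\vecv}+(1-|\mu_{\vecv}|)\,\rho_{\vecv}\ .$$
The depth is the largest level $t\ge1$ at which either table has a nonzero draw, or $0$ if there is none. At levels $1\le t<c$ we have $a_{t,\vecv}=a_{t-1,\vecv}$, so the draws there always vanish. Property (a) is immediate.

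\head{Property (b).}
Since $\nu^\xi_{\vecv}$ has total mass $1$, we may shift $\phi$ so that $\theta_{\vecv}(\phi)=0$. Write $\sigma^2=\theta_{\vecv}(\|\phi\|^2)$ and $\bar\phi=\rho_{\vecv}(\phi)$. Then $\nu^\xi_{\vecv}(\phi)=\bar\phi+\mu_{\vecv}(\phi-\bar\phi)$. Given the second table, \eqref{mu} shows that this has mean $0$ and second moment at most $(\sigma^2+\|\bar\phi\|^2)/(8D)$. Conditioning and normalizing each cost a factor of at most $2$, so $\E\rho_{\vecv}(q)\le4\theta_{\vecv}(q)$. By convexity $\E\|\bar\phi\|^2\le4\sigma^2$. The second moment is therefore at most $5\sigma^2/(8D)\le\sigma^2$.

\head{Property (c).}
Let $\Sigma$ be the sum in (c), and consider a level $t'\ge t$. The gap $a_{t',\vecv}(q)-a_{t'-1,\vecv}(q)$ is at most $\sqrt{\theta_{\vecv}(q)}-\sqrt{\theta_{\vecz}(q)}$ for some $\vecz$ with $\vecz^{\le t'-1}=\vecv^{\le t'-1}$. Apply the Cauchy--Schwarz inequality along the tree path from $\vecv$ to $\vecz$, and sum over $q$:
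$$\sum_q\big(a_{t',\vecv}(q)-a_{t'-1,\vecv}(q)\big)^2\le D\sum_{\vecz:\,\ell(\vecz)\ge t}\Delta(\theta_{\vecz},\theta_{\vecz^-})\le D\Sigma\ .$$
The last step holds because $\theta_{\vecz^-}$ is the law of the cell of $\vecz$ under $\theta^{\vecz}$. There are at most $D^2L$ choices of a level, a truncation, and a position in the list. So the first table has a nonzero draw at a level $\ge t$ with probability at most $D^3L\Sigma/2$. For the second table the probability is at most twice that.

\head{Property (d).}
Let $a'$ be defined from $\theta'$. Then $(a_{t,\vecv}(q)-a'_{t,\vecv}(q))^2\le\sum_{\vecz}(\sqrt{\theta_{\vecz}(q)}-\sqrt{\theta'_{\vecz}(q)})^2$, and the sum of the right side over $q$ is at most $D\Delta(\theta,\theta')$. By Lemma~\ref{round} and subadditivity, the two laws of the first table are at distance at most $2c_0D^3L\,\Delta(\theta,\theta')$.

Conditioning on ${\cal A}$ restricts the vectors of square roots of the probabilities to a fixed set of coordinates and normalizes them. The restricted vectors $X,X'$ have squared norms at least $1/2$, and $\big\|X/\|X\|-X'/\|X'\|\big\|\le2\|X-X'\|/\|X\|$. So conditioning multiplies $\Delta$ by at most $8$. Both (c) and (d) hold with $K=\max\{2,18c_0\}D^3L$.
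\end{proof}

\section{Universality}\label{univ}

From here on $\gamma=1/(64D^3K)=\Omega(D^{-8})$ and $C=96D^5K=O(D^{10})$.

\begin{theorem}\label{main}
For every $b$-bit scheme there is a random size $k\ge0$, independent of the data and the seeds, with $\E k\le Cb$ and the following property. Let $F$ be a list query or a set query, and let $g$ be an estimator of $F$ on the scheme with profile $\psi$. Then there is an estimator $\hat g$ of $F$ on the coordinated sample of size $k$ such that
\begin{trivlist}
\item $\bullet$ $\hat g$ has profile $\psi$, and
\item $\bullet$ $\hat g$ is unbiased if $g$ is unbiased.
\end{trivlist}
\end{theorem}

The expectations for $\hat g$ include the choice of $k$. We construct the estimator by running the scheme on artificial data, as described in the next section, and prove the theorem in Section~\ref{mainproof}. We first draw its consequences, starting with a sample that does not depend on the scheme.

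\begin{corollary}\label{fixed}
Let $0<\delta<1$. If a query has an estimator with profile $\psi$ on some $b$-bit scheme, then it has an estimator with profile $\psi/(1-\delta)$ on the coordinated sample of fixed size $Cb/\delta$.
\end{corollary}
\begin{proof}
Draw $k$ conditioned on $k\le Cb/\delta$, use the seeds to reduce the sample to size $k$, and apply $\hat g$. By Markov's inequality the condition has probability at least $1-\delta$.
\end{proof}

\begin{corollary}\label{loss}
Let the loss of answering $a$ instead of $a'$ be $\|\varphi(a)-\varphi(a')\|^2$, where $\varphi$ maps answers into a Hilbert space. If a $b$-bit scheme guarantees expected loss $\psi(x)$ on small selections, then the coordinated sample of size $2Cb$ guarantees $8\psi(x)$.
\end{corollary}
\begin{proof}
Apply Corollary~\ref{fixed} to $\varphi\circ F$ with $\delta=1/2$, and round the estimate to the nearest of the finitely many points $\varphi(F(x))$. Rounding at most doubles the distance to the correct point.
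\end{proof}

This covers the probability of a wrong answer, by mapping answers to orthogonal vectors. It also covers the truncated relative error $\min\{1,|\ln(a/a')|/\epsilon\}$ of positive answers, by mapping $a$ to a multiple of the indicator function of $[\ln a,\ln a+\epsilon]$.

\head{One-way communication.}
Let $f$ be a nonconstant partial Boolean function of $m$ bits. Let $p(f)$ be the infimum of the rates $p$ such that $f$ can be computed with error $1/3$ when each coordinate is revealed independently with probability $p$. In the following corollary $\gamma$ is the absolute constant obtained for $D=2$.

\begin{corollary}\label{oneway}
Let $m\le\gamma n$. Alice holds $n$ bits, and Bob holds a list of $m$ distinct coordinates on which $f$ is defined. The public-coin one-way communication complexity of evaluating $f$ on these coordinates is $\Theta(n\,p(f))$, with absolute constants.
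\end{corollary}
\begin{proof}
After a constant number of repetitions a protocol has error $1/24$. It is then a $b$-bit scheme for $H=[n]$, $\V=\{0,1\}$, and $w_1=1/n$. Corollary~\ref{loss} gives $p(f)\le2Cb/n$.

Conversely, Alice sends her bits in a constant number of independent public samples of rate $\min\{1,2p(f)\}$, and Bob takes a majority vote. She gives up if the samples exceed a large constant times their expected size. Since $f$ is nonconstant, $mp(f)\ge1/3$. Hence $np(f)\ge1$ and the message has $O(np(f))$ bits.
\end{proof}

\head{Example:}
Fix a predicate on $s$ bits with sign degree $e\ge1$. Let $f$ tell whether the predicate holds on all or on none of $m/s$ disjoint groups of bits. By linear programming duality, there are distributions on the satisfying and on the falsifying inputs of the predicate that agree on every $e-1$ coordinates. Under these distributions a sample is useless unless it contains $e$ coordinates of some group, so $(m/s)\binom se p(f)^e\ge1/3$. Corollary~\ref{oneway} gives a lower bound of $\Omega(n/m^{1/e})$. For $m=\Theta(n)$ this is the $\Omega(n^{1-1/e})$ bound of~\cite{BDKV} for Boolean Hidden Partition, in the range $m\le\gamma n$.

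\section{The simulation}\label{sim}

Fix a $b$-bit scheme. Everything in this section is generated without looking at the real data.

\head{The artificial data.}
Let $\kappa=1/(2D^2)$ and $n_t=\lfloor\kappa/w_t\rfloor$. A class $c$ is a {\em tier} if $w_c\le\gamma$. We create disjoint sets of cells and fill them independently.
\begin{trivlist}
\item $\bullet$ For each tier $c$ there are $n_c$ {\em blocks}. A block $j$ of tier $c$ has $|\V_c|$ cells and a uniformly random arrangement $Y_j$. The cell $Y_j(\vecv)$ holds the vector $\vecv$.
\item $\bullet$ For each class $t$ there are $n_t$ {\em decoy pairs}. A fair coin chooses one cell of the pair to hold the vector whose only nonzero entry has class $t$. The other cell holds $0$.
\end{trivlist}
There are at most $d(D+2)\kappa/w_d\le|H|$ cells. We place them on items by a uniformly random injection $\Pi$, and give the other items the vector $0$. Each instance weighs at most $d(D+1)\kappa\le1$, so the data set is admissible. We apply the scheme to it, and let $Z$ consist of $\Pi$, the encoders, and the summaries.

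For a value $y$ of $Y=(Y_j)_j$, let $P_y$ be the law of $Z$ given $Y=y$. Let $y^{j,\vecv}$ be $y$ with $y_j$ replaced by $y_j^{\vecv}$. The {\em influence} of this exchange is
$$\Inf_{j,\vecv}=\E_y\,\Delta(P_y,P_{y^{j,\vecv}})\ .$$
The next lemma is the only place where we use the size of the summaries, and the fact that each of them sees one instance.

\begin{lemma}\label{inf}
If $\ell(\vecv)=t$, then $\Inf_{j,\vecv}\le6D^2bw_t$.
\end{lemma}
\begin{proof}
Condition on all other arrangements and on the unordered pair $\{Y_j,Y_j^{\vecv}\}$. What remains of $Y$ is a fair sign $\sigma_0$, which decides which of two given cells holds $\vecv$ and which holds $\vecv^-$. It affects only the instance $i$ of class $t$. In that instance the two cells are filled exactly like a decoy pair of class $t$. Call them pair $0$, and let $\sigma_1,\dots,\sigma_{n_t}$ be the coins of the decoy pairs of class $t$.

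Let $I_a$ be the mutual information, in bits, between $\sigma_a$ and $M_i$, given $\Pi$ and the encoders. The signs are independent, so $\sum_{a=0}^{n_t}I_a\le b$. Exchanging the items on which $\Pi$ places pairs $0$ and $a$, while also exchanging $\sigma_0$ and $\sigma_a$, preserves the distribution and leaves instance $i$ unchanged. Hence $I_a=I_0$ for all $a$, and
$$I_0\le\frac b{n_t+1}\le2D^2bw_t\ .$$
Given $\Pi$ and the encoders, the other summaries are independent of $(\sigma_0,M_i)$. So $I(\sigma_0;Z)=I_0$.

Let $\beta=\E[\sigma_0\mid Z]$. The distance $\Delta$ between the two conditional laws of $Z$ equals $\E[2-2\sqrt{1-\beta^2}]\le2\E\beta^2$. Pinsker's inequality gives $\E\beta^2\le(2\ln2)I_0$, so the distance is at most $3I_0$. Averaging over the conditioning proves the lemma.
\end{proof}

\head{Replacing blocks by records.}
Number the blocks, and let $\R$ be a set of {\em kept} blocks. Starting from $Z_0=Z$, we process $j=1,2,\dots$ in order.
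\begin{trivlist}
\item $\bullet$ If $j\notin\R$, set $Z_j=Z_{j-1}$.
\item $\bullet$ If $j\in\R$, let $\theta$ be the conditional law of $Y_j$ given $(Z_{j-1},Y_{>j})$. Draw $\xi_j\sim T(\theta)$ with fresh randomness, and set $Z_j=(Z_{j-1},\xi_j)$.
\end{trivlist}
The conditional laws are computed for the fixed set $\R$. The first $j$ steps depend only on $\R\cap[j]$.

\begin{lemma}\label{moments}
Fix $\R$, and fix a vector $\vecv_j$ from the domain of each kept block $j$. For every function $G$ of $Z$ and of one cell from each kept block,
\begin{equation}\label{tilde}
\sum_{(q_j)_{j\in\R}}G\big(Z,(q_j)_{j\in\R}\big)\prod_{j\in\R}\nu^{\xi_j}_{\vecv_j}(q_j)\ \preceq\ G\big(Z,(Y_j(\vecv_j))_{j\in\R}\big)\ .
\end{equation}
\end{lemma}
\begin{proof}
Starting from the right side, replace the arguments $Y_j(\vecv_j)$ by the measures $\nu^{\xi_j}_{\vecv_j}$ in increasing order of $j$. Just before block $j$ is replaced, the expression has the form $\phi(Y_j(\vecv_j))$, where $\phi$ is determined by $(Z_{j-1},Y_{>j})$. Just after, it is $\nu^{\xi_j}_{\vecv_j}(\phi)$. Apply Lemma~\ref{block}(b) conditionally on $(Z_{j-1},Y_{>j})$.
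\end{proof}

By Lemma~\ref{block}(a), the left side of \eqref{tilde} involves $\vecv_j$ only up to the depth of $\xi_j$. Each record is drawn using the later arrangements, so it can increase their influences. The central step is to show that for a random $\R$ this effect does not accumulate.

\begin{lemma}\label{sparse}
Let each block be kept independently with probability $1/K$. Then for every block $j$ and every $t\ge1$,
$$\Pr[\,j\in\R\text{ and }\depth(\xi_j)\ge t\,]\ \le\sum_{\vecv:\,\ell(\vecv)\ge t}\Inf_{j,\vecv}\ \le\ 6D^3bw_t\ .$$
\end{lemma}
\begin{proof}
Let $P^i_y$ be the law of $Z_i$ given $Y_{>i}=y$. It is determined by $\R\cap[i]$. For $j>i$, let $\Inf^{\,i}_{j,\vecv}=\E_y\Delta(P^i_y,P^i_{y^{j,\vecv}})$. We claim that its expectation over $\R$ does not increase with $i$.

Fix $\R\cap[i-1]$ and two values $y,y'$ of $Y_{>i}$. Let $P,P'$ be the corresponding laws of $Z_{i-1}$, and let $\theta_z,\theta'_z$ be the corresponding laws of $Y_i$ given $Z_{i-1}=z$. Put
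$$A=\Delta(P,P'),\qquad B=\sum_z\sqrt{P(z)P'(z)}\,\Delta(\theta_z,\theta'_z)\ .$$
Apply \eqref{chain} to the two laws of $(Z_{i-1},Y_i)$, once in each order of the coordinates. Since $Y_i$ is uniform under both, we get
$$\E_{y_i}\,\Delta\big(P^{i-1}_{(y_i,y)},P^{i-1}_{(y_i,y')}\big)=A+B\ .$$
If $i$ is not kept, then $\Delta(P^i_y,P^i_{y'})=A$. If it is kept, then \eqref{chain} and Lemma~\ref{block}(d) give $\Delta(P^i_y,P^i_{y'})\le A+KB$. The average over this choice is at most $A+B$. Taking $y'=y^{j,\vecv}$ and averaging over $y$ proves the claim. Therefore
\begin{equation}\label{mono}
\E_{\R}\,\Inf^{\,j-1}_{j,\vecv}\le\Inf_{j,\vecv}\ .
\end{equation}

Now fix $\R\cap[j-1]$, and let $\theta$ be the law of $Y_j$ given $(Z_{j-1},Y_{>j})$. For each value of $Y_{>j}$, compare the laws of $(Z_{j-1},Y_j)$ and $(Z_{j-1},Y_j^{\vecv})$. They have the same marginals. Applying \eqref{chain} in both orders and averaging over $Y_{>j}$ gives
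$$\E\,\Delta(\theta,\theta^{\vecv})=\Inf^{\,j-1}_{j,\vecv}\ .$$
Block $j$ is kept with probability $1/K$, independently of $\theta$, which cancels the factor $K$ in Lemma~\ref{block}(c). Together with \eqref{mono} this proves the first inequality. The second follows from Lemma~\ref{inf} and the order of the weights.
\end{proof}

\subsection{Competitiveness of the J estimator against all summaries}

Signed measures need not preserve nonnegativity. For a single item, which is the setting of~\cite{CK}, Lemma~\ref{inf} alone lets us preserve it. We take the functions $\omega_i$ to be increasing, so that the sample is of the form considered there. We use their theorem that, when $f$ has an unbiased nonnegative estimator on the sample, the J estimator is unbiased and nonnegative, and its second moment on each vector is at most $84$ times that of any such estimator.

\begin{corollary}\label{Jcor}
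Let $w_1\le\gamma$. Suppose that a $b$-bit scheme has an unbiased nonnegative estimator $g$ of $f(\vecv(h))$ with $\E g^2\le\psi(\vecv(h))$, for all items $h$ and admissible data. Then on the coordinated sample of size $b$, the J estimator of $f$ has second moment $O(D^6)\psi(\vecv)$ for every $\vecv$.
\end{corollary}
\begin{proof}
Take a block $j$ of tier $1$, and let $Q_{\vecv}$ be the law of $(Z,Y_j(\vecv))$. Under $Q_{\vecv}$, the estimate $g$ for the item placed on that cell has mean $f(\vecv)$ and second moment at most $\psi(\vecv)$. Let $\pi_t=\min\{1,bw_t\}$. If $\vecz^{\le t-1}=\vecv^{\le t-1}$, then Lemma~\ref{inf} along the tree path gives $\Delta(Q_{\vecv},Q_{\vecz})\le6D^4\pi_t$. Since $g\ge0$,
$$f(\vecv)-f(\vecz)\le2\sum g\sqrt{Q_{\vecv}}\,\big|\sqrt{Q_{\vecv}}-\sqrt{Q_{\vecz}}\big|\le5D^2\sqrt{\pi_t\,\psi(\vecv)}\ .$$
Let $f_t=\min\{f(\vecz):\vecz^{\le t}=\vecv^{\le t}\}$. The estimator $f_0+\sum_{t\ge1}(f_t-f_{t-1})\mathbf 1[u\le\pi_t]/\pi_t$ can be computed by \eqref{reveal}, and it is unbiased and nonnegative. By the triangle inequality its $L_2$ norm is at most $(1+5D^3)\sqrt{\psi(\vecv)}$. Compare the J estimator with it.
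\end{proof}

\section{Proof of Theorem \ref{main}}\label{mainproof}

\head{$\bullet$ The sample size.}
Draw $\R$ as in Lemma~\ref{sparse}, and let $m_c$ be the number of kept blocks of tier $c$. Since $n_c\ge\kappa/(2w_c)$,
$$\E m_c=n_c/K\ge16D\gamma/w_c\ge16D\ .$$
By Chebyshev's inequality and a union bound, with probability at least $1/2$ every tier has
\begin{equation}\label{good}
m_c\ge n_c/(2K)\ge8D\gamma/w_c\ .
\end{equation}
We condition $\R$ on this event and run the simulation. Let $N_{c,t}$ be the number of kept blocks of tier $c$ whose record has depth at least $t$. Define
$$k=\sum_{\text{tiers }c}\ \sum_{t\ge c}\frac{4N_{c,t}}{m_cw_t}\ .$$
The conditioning at most doubles expectations, so Lemma~\ref{sparse} gives $\E N_{c,t}\le12D^3bw_tn_c$. By \eqref{good}, each of the at most $D^2$ terms has expectation at most $96D^3Kb$. Thus $\E k\le Cb$, and $k$ involves neither the real data nor the query.

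\head{$\bullet$ Planting the selected data.}
Consider a small selection in the real data set, with data $x$. For a list query, let $A_1$ be the set of listed items and let the other sets $A_c$ be empty. For a set query, let $A_c$ be the set of selected items whose vector is nonzero and has smallest class $c$. In both cases the vectors of $A_c$ lie in $\V_c$, and $|A_c|\le\gamma/w_c$. So $A_c$ is empty unless $c$ is a tier, and then $|A_c|\le m_c/4$ by \eqref{good}.

For the analysis, assign the items of each $A_c$ to kept blocks of tier $c$ by a uniformly random injection $\iota$, independently for different tiers and with fresh randomness. Let $\vecv_j$ be the vector of the item assigned to block $j$, or $0$ if there is none. In the artificial data, the item $\Pi(Y_j(\vecv_j))$ has vector $\vecv_j$. For a list query, select these items for the blocks $j=\iota(h)$, in the order of the list. For a set query, select them for all $j\in\R$.

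This is a small selection with data $x$ in an admissible data set, and both are independent of the encoders. Hence the value $G_0$ of $g$ on it satisfies $\E\|G_0-F(x)\|^2\le\psi(x)$, and $\E G_0=F(x)$ if $g$ is unbiased. It remains to construct $\hat g\preceq G_0$.

Given $\R$ and $\iota$, the variable $G_0$ has the form of the right side of \eqref{tilde}. Let $G_1\preceq G_0$ be the left side. From now on we condition on $\R$, $Z$, and the records.

Call a kept block of depth $t\ge1$ a {\em probe}. Its {\em answer} is the pair $(h,\vecv(h)^{\le t})$ if an item $h$ is assigned to it, and $\bot$ otherwise. By Lemma~\ref{block}(a), the answers determine all the measures in \eqref{tilde}. For a set query they therefore determine $G_1$. For a list query, $G_1$ also depends on $\iota$. But given the answers, $\iota$ is uniform among the injections consistent with them, whatever the data is. In both cases
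$$\E[G_1\mid\text{answers}]=\Phi(\text{answers})$$
for a function $\Phi$ that does not depend on the real data, and $\Phi(\text{answers})\preceq G_1$. We set $\Phi=0$ on sequences of answers that cannot occur.

\head{$\bullet$ From probes to Poisson samples.}
Number the probes $1,\dots,N$ so that within each tier the depths are non-increasing. If probe $a$ is the $i$th probe of tier $c$, let
$$p_a=2/m_c\ \text{ if } i\le m_c/4,\qquad p_a=1\ \text{ otherwise.}$$
Let $S_a$ contain the pair $(h,\vecv(h)^{\le t})$, where $t$ is the depth of the probe, with probability $p_a$ for each $h\in A_c$. All these choices are independent of each other and of $\iota$.

We replace the answers by the samples $S_a$, in the order $a=N,\dots,1$. Before step $a$, the estimate is a data-independent function of the first $a$ answers and of $S_{a+1},\dots,S_N$. Condition on all its arguments except answer $a$. Let $A'$ be the set of items of $A_c$ that do not occur in the earlier answers, and let $n'=m_c-i+1$. Answer $a$ shows each item of $A'$ with probability $1/n'$, and is $\bot$ otherwise. Let the estimate be $e_0$ on $\bot$, and $e_0+e_h$ when $h$ is shown. We replace it by the Horvitz--Thompson estimate~\cite{HT}
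$$e_0+\frac1{n'p_a}\sum_{h\in A'\text{ shown in }S_a}e_h\ .$$
This is a data-independent function of the first $a-1$ answers and of $S_a,\dots,S_N$, and it has the same conditional mean. If $p_a=1$, its conditional variance is $0$. Otherwise $n'\ge3m_c/4$ and $|A'|\le n'/3$, so the variance is at most
$$\frac{\sum_{h\in A'}\|e_h\|^2}{n'^2p_a}\ \le\ \frac23\cdot\frac{\sum_{h\in A'}\|e_h\|^2}{n'}\ \le\ \frac{\sum_{h\in A'}\|e_h\|^2}{n'}-\Big\|\frac{\sum_{h\in A'}e_h}{n'}\Big\|^2\ .$$
The last step uses the Cauchy--Schwarz inequality, and the right side is the old variance. After $N$ steps we have a data-independent function $\hat g(S_1,\dots,S_N)\preceq G_1$.

\head{$\bullet$ From Poisson samples to shared seeds.}
For $h\in A_c$, let $\tau(h)$ be the largest depth of a probe whose sample shows $h$, or $0$ if there is none. For $t\ge c$, the probability $\pi_{c,t}=\Pr[\tau(h)\ge t]$ is determined by the numbers $p_a$. We claim that
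$$\pi_{c,t}\le4N_{c,t}/m_c\le kw_t\ .$$
The first inequality is trivial if $N_{c,t}>m_c/4$. Otherwise, by the order of the probes, all $N_{c,t}$ probes of tier $c$ and depth at least $t$ have $p_a=2/m_c$, and it follows from a union bound. The second inequality holds by the definition of $k$.

We can therefore generate the samples from the seeds. Let $\tau(h)$ be the largest $t\ge c$ with $u(h)\le\pi_{c,t}$, or $0$ if there is none. Then choose which samples show $h$ according to the conditional law given $\tau(h)$. The seeds are independent, so $S_1,\dots,S_N$ have the correct joint law.

If $\tau(h)=t>0$, then $u(h)\le kw_t$, and by \eqref{reveal} the coordinated sample provides $\vecv(h)^{\le t}$. This determines every pair that shows $h$. For a list query, the items and their tier are known in advance. For a set query, an item with any sampled entry has its entry of smallest class sampled, so its tier is known. An item of $A_c$ with no sampled entry has $u(h)>kw_c$, so $\tau(h)=0$ and it can be ignored. Thus $\hat g$ is computed from the coordinated sample of size $k$, and $\hat g\preceq G_0$. \qed

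\subsection*{Conclusion}

Competitiveness, introduced in~\cite{CK} as a property of an estimator, also holds for coordinated sampling itself. For queries about subpopulations over a fixed finite domain, an arbitrary summary of $b$ bits offers no error guarantee that $O(b)$ sampled entries do not offer. An entry takes $O(\log(D|H|))$ bits to write down, so other summaries can save at most a logarithmic factor in space.

Several questions remain open. For $r$ sets our overhead is $2^{O(r)}$, and it would be interesting to know whether a polynomial in $r$ suffices. For list queries we bound the length of the list rather than its weight. Finally, we preserve nonnegativity together with unbiasedness only for single items.

\appendix

\section{Smooth rounding}\label{roundproof}

\begin{proof}[Proof of Lemma~\ref{round}]
If $\alpha=\beta$, let $X=0$. Otherwise put
$$x=(\alpha-\beta)/2,\qquad y=2(\alpha+\beta),\qquad s=\log_2(y/x)\ .$$
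We would like $X$ to equal $y/x$ with probability $x^2$, and we round this value smoothly to powers of two. Let $\eta(z)=\cos(\pi z/2)$ for $|z|\le1$, and $\eta(z)=0$ otherwise. Then $\sum_{l\in\mathbb Z}\eta(s-l)^2=1$. Define
$$\Pr[X=2^l]=xy\,2^{-l}\eta(s-l)^2=x^2\,2^{s-l}\eta(s-l)^2\qquad(l\in\mathbb Z)\ ,$$
and put the remaining mass at $0$. Only integers with $|s-l|<1$ contribute. Hence
$$\Pr[X\ne0]\le2x^2=(\alpha-\beta)^2/2\le1/2,\qquad \E X=xy=\alpha^2-\beta^2,\qquad \E X^2\le xy\,2^{s+1}=2y^2\le32\alpha^2\ .$$

It remains to show that the vector of square roots of the probabilities is a Lipschitz function of $(\alpha,\beta)$. Let $\Gamma$ be this vector without its coordinate at $0$. Its coordinates are $x\,\chi(s-l)$, where $\chi(z)=2^{z/2}\eta(z)$ is bounded and Lipschitz. Since $x\le y$,
$$\Big|x\,\frac{\partial s}{\partial x}\Big|=\frac1{\ln2},\qquad \Big|x\,\frac{\partial s}{\partial y}\Big|=\frac{x}{y\ln2}\le\frac1{\ln2}\ .$$
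So each coordinate is locally Lipschitz with an absolute constant. Near any point at most three coordinates are nonzero. Therefore $\Gamma$ is Lipschitz, with an absolute constant, on the convex region $\beta<\alpha$. As $\|\Gamma\|^2\le2x^2$, it extends continuously by $0$ to the diagonal, with the same constant. The coordinate at $0$ is $\sqrt{1-\|\Gamma\|^2}$, which is a Lipschitz function of $\Gamma$ because $\|\Gamma\|^2\le1/2$.
\end{proof}

\section{Necessity of the restrictions}\label{limits}

In the following examples there is one instance, $H=[n]$, and every nonzero value has weight $1/n$. All data sets are then admissible, and a sample of size $k\le n$ reveals each item with probability $k/n$.

\head{The selection cannot be everything.}
For $\V=\{0,1\}$, a counter of $\lceil\log_2(n+1)\rceil$ bits gives the total number of ones exactly. On uniformly random data, every estimator on a sample of size at most $n/2$ has mean squared error at least $n/8$.

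\head{The overhead must grow with the domain.}
Let $\V=\{0,\dots,q\}$. Take a small list that consists of $q$ groups of $\lfloor\gamma n/q\rfloor$ items. We are promised that the values in group $s$ lie in $\{0,s\}$, and that the number of nonzero values has the same parity in all groups. The query is this parity. A summary can record the least frequent value $s\ne0$ and the set of at most $n/q$ items that have it. For large $n$ this takes $b=O((n/q)\log q)$ bits, and the answer is always correct.

Now let each group be uniformly random subject to its parity. A sample is independent of the answer unless it reveals a whole group. For size at most $n/2$, the probability of this tends to $0$ as $n\to\infty$. So Corollary~\ref{loss} requires $2Cb>n/2$. That is, $C=\Omega(D/\log D)$, however small $\gamma$ is chosen as a function of $D$.

\head{Unbiasedness requires a random size.}
Let $\V=\{0,1\}$ and $F(x)=(-1)^{x_1+\dots+x_m}$. A one-bit summary can store the parity of a uniformly random set of $m$ items. The estimator outputs $\binom nm F(x)$ if this is the selected set, and $0$ otherwise. It is unbiased, with second moment $\binom nm\le(en/m)^m$.

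Let $\hat g$ be unbiased on a sample of fixed size $k\le n$, and let $x$ be uniform. Outcomes that miss a listed item contribute nothing to $\E[\hat gF]=1$. By the Cauchy--Schwarz inequality, $\E\hat g^2\ge(n/k)^m$. So matching this one-bit scheme without bias takes fixed size $k\ge m/e$, whereas Theorem~\ref{main} achieves it with $\E k=O(1)$.

\end{document}
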